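# The Cost of a Square Design Matrix in Differentially Private Randomised Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\epsilon,\delta)$-differentially private randomised response for $k$ categories, with one design matrix shared by all respondents. Error is the worst-case variance that randomisation adds to the unbiased estimator. For $0<\delta\le 1/100$ and $e^\epsilon-1\le\sqrt\delta/3$, we find an optimal $k\times k$ matrix for every $k$. It extends the one-sided binary mechanism of Holohan, Leith and Mason, and has error $2(1-\delta)/\delta$. One additional answer halves this error. For all fixed $\epsilon\ge0$ and $0<\delta\le e^{-\epsilon}/4$, and all large $k$, we determine the cost of using a square matrix up to absolute constant factors.

## I. Introduction

### A. Background

In the Randomised Response (RR) technique of Warner [1], a respondent reports a random category whose distribution depends on the true one. The possible answers are the categories themselves. The design matrix is therefore square, and the surveyor estimates the population proportions by inverting it.

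Holohan, Leith and Mason [2] found the $2\times2$ matrices of least variance under $(\epsilon,\delta)$-differential privacy. When $\epsilon$ is small compared with $\sqrt\delta$, their optimum is *one-sided*. One group always gives a default answer, and the other departs from it with probability $\delta$. We ask how far this mechanism can be improved when there are $k$ categories, and how much of its error comes from the matrix being square.

### B. Our Results

Let $E_\ell(k)$ be the least worst-case added variance of a linear unbiased estimator, over all $(\epsilon,\delta)$-differentially private matrices with $k$ categories and $\ell$ answers. A simple mechanism gives $E_{k+1}(k)\le(1-\delta)/\delta$. For fixed $\epsilon$ and $\delta$, no number of answers improves on this as $k\to\infty$. We show that square matrices fall short of it.

1. If $0<\delta\le1/100$ and $e^\epsilon-1\le\sqrt\delta/3$, then for every $k\ge2$ the one-sided mechanism is an optimal square design, and
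$$E_k(k)=\frac{2(1-\delta)}{\delta}.$$
2. If $\tanh(\epsilon/2)>\sqrt\delta$, the one-sided mechanism is not optimal for any $k\ge2$. The condition on $\epsilon$ above is thus sharp up to a factor of about six.
3. If $\epsilon\ge0$ and $0<\delta\le e^{-\epsilon}/4$, then for all sufficiently large $k$,
$$\frac1{5\rho}\le E_k(k)-\frac{1-\delta}{\delta}\le\frac{25}{\rho},\qquad \rho=\delta+2\sqrt\delta\,\sinh(\epsilon/2).$$

The lower bounds use the fact that every measure on the answers is a signed combination of the rows of an invertible square matrix. Separating the signs gives two groups of categories with closely related answer distributions. Respondents in one group then add noise to the estimates for both.

### C. Related Work

The closest work is [2], which treats $k=2$ and optimises for a given population proportion. Kairouz, Oh and Viswanath [3] showed that a four-answer mechanism is optimal for binary data under relaxed privacy, and raised the question of larger alphabets. Nam, Tan and Lee [4] found the asymptotic minimax risk for $k$ categories and two answers, with matrices that vary between respondents. Square matrices under relaxed privacy were optimised in [5] for the probability of a false report. That criterion leads to a symmetric matrix, whose variance can be far from optimal (Example 1).

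Under strict privacy ($\delta=0$), Pastore and Gastpar [6] bounded the error of square matrices, and our matrix $\Gamma$ is their $\Phi$. Ye and Barg [7] determined the asymptotic optimum with unrestricted answers. Park, Nam and Lee [8] showed that square matrices from block designs attain it for suitable $(k,\epsilon)$. Squareness can therefore be free when $\delta=0$, in contrast with our results for $\delta>0$.

We borrow two tools: the Chapman–Robbins variance bound [9], and the block Hadamard construction of Acharya, Sun and Zhang [10].

### D. Structure of Paper

Sections II and III set out the model and the privacy constraint, and Section IV collects three inequalities. Section V gives the exact optimum for small $\epsilon$. Section VI treats general $\epsilon$, and Section VII concludes.

## II. Randomised Response

### A. Generalised RR Model

We sample $n$ respondents independently from a distribution $\pi$ on $[k]=\{1,\dots,k\}$, where $k\ge2$.

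**Definition 1 (Design Matrix).** A design matrix is a $k\times\ell$ row-stochastic matrix $P$ of rank $k$. A respondent in category $x$ gives answer $z$ with probability $P_{xz}$.

Vectors are rows, $P_x$ is row $x$ of $P$, $e_x$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean norm. For a vector $\nu$ and a function $\varphi$ on the answers, we write $\nu(\varphi)=\sum_z\nu_z\varphi(z)$ and $|\nu|=\sum_z|\nu_z|$. Positive and negative parts $\nu_\pm$ are taken entrywise. A *mixture* is a convex combination of rows of $P$.

### B. Estimator and Error

Let $X_1,\dots,X_n$ be the answers. Any $\ell\times k$ matrix $W$ with $PW=I$ gives a linear unbiased estimator $\hat\Pi=\frac1n\sum_jW_{X_j}$. Put
$$f_i(z)=W_{zi},\qquad \Gamma_{xi}=P_x(f_i^2),\qquad m_x=\sum_i\Gamma_{xi}.$$
Thus $P_x(f_i)$ equals $1$ if $x=i$ and $0$ otherwise. With
$$V_x=m_x-1=\sum_zP_{xz}\|W_z-e_x\|^2,$$
we have
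$$n\,\mathbb E\|\hat\Pi-\pi\|^2=(1-\|\pi\|^2)+\sum_x\pi_xV_x .$$
The first term is the error of direct questioning and is less than $1$. The second is added by randomisation, and we call its worst-case value $V=\max_xV_x$ the *error*.

When $P$ is square, $W=P^{-1}$ and each row of $W$ sums to $1$. For $k=2$ this is the estimator of [2].

**Remark:** For square $P$ the answer counts are complete and sufficient. By the Lehmann–Scheffé theorem, our lower bounds for square matrices hold for all unbiased estimators, linear or not.

### C. Two Mechanisms

In the *one-sided mechanism*, respondents answer truthfully with probability $\delta$ and otherwise answer $1$. Here $W_z=e_1+(e_z-e_1)/\delta$, so $V_1=0$ and $V_x=2(1-\delta)/\delta$ for $x\ne1$.

In the *erasure mechanism*, respondents answer truthfully with probability $\delta$ and otherwise give an additional answer $k+1$. Taking $W_z=e_z/\delta$ for $z\le k$ and $W_{k+1}=0$ gives $V=(1-\delta)/\delta$.

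## III. Differential Privacy

Throughout, $\epsilon\ge0$ and $0<\delta<1$, and we write
$$\lambda=e^\epsilon,\qquad h=\lambda-1,\qquad \tau=h/\sqrt\lambda=2\sinh(\epsilon/2),\qquad\rho=\delta+\tau\sqrt\delta .$$

**Definition 2.** $P$ is $(\epsilon,\delta)$-differentially private if $P_x(S)\le\lambda P_{x'}(S)+\delta$ for all $x,x'$ and every set $S$ of answers. Equivalently, $|(P_x-\lambda P_{x'})_+|\le\delta$ for all $x,x'$.

Both mechanisms above are $(0,\delta)$-differentially private. We define $E_\ell(k)$ as the infimum of $V$ over all $(\epsilon,\delta)$-differentially private $k\times\ell$ design matrices $P$ and all $W$ with $PW=I$. From now on, $P$ is assumed to satisfy Definition 2.

## IV. Preliminary Results

We first extend the privacy constraint to mixtures.

**Lemma 1.** Any two mixtures satisfy $|(\nu-\lambda\nu')_+|\le\delta$. If $\nu$ gives weight $\gamma$ to row $i$, then
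$$|(P_i-\lambda\nu)_+|,\ |(\nu-\lambda P_i)_+|\le(1-\gamma)\delta,\qquad |(P_i-\nu)_\pm|\le(1-\gamma)(h/2+\delta).$$

*Proof.* Adding the constraint for $(x,x',S)$ to that for $(x',x,S^c)$ gives $(\lambda+1)(P_x(S)-P_{x'}(S))\le h+2\delta$. Hence $|(P_x-P_{x'})_+|\le h/2+\delta$. All the claims follow by convexity, since comparing row $i$ with itself contributes nothing. ∎

The next lemma limits how well a statistic can separate two rows.

**Lemma 2.** For $i\ne x$ and any function $\varphi$,
$$P_i(\varphi)-P_x(\varphi)\le\tau\sqrt{P_x(\varphi^2)}+2\delta\max_z|\varphi(z)|.\tag{1}$$
Furthermore,
$$\delta\,\Gamma_{ii}\ge1-2(\tau+\sqrt\delta)\sqrt{\Gamma_{xi}}.\tag{2}$$

*Proof.* Write $P_i-P_x=U+A-B$, where $A=(P_i-\lambda P_x)_+$ and $B=(P_x-\lambda P_i)_+$. Then $A\le P_i$, $B\le P_x$ and $|A|,|B|\le\delta$.

If $P_{iz}\ge P_{xz}$, then $U_z=\min(P_{iz},\lambda P_{xz})-P_{xz}$. This is non-negative, at most $hP_{xz}$, and at most $(h/\lambda)P_{iz}$. By symmetry, $U_z^2\le\tau^2P_{iz}P_{xz}$ for every $z$. Cauchy–Schwarz gives $|U(\varphi)|\le\tau\sqrt{P_x(\varphi^2)}$, which proves (1).

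Now take $\varphi=f_i$ and apply Cauchy–Schwarz to $A$ and $B$ as well. We obtain $1\le\sqrt{\delta\Gamma_{ii}}+(\tau+\sqrt\delta)\sqrt{\Gamma_{xi}}$. Since $(1-t)_+^2\ge1-2t$, (2) follows. ∎

Finally, we need a form of the Chapman–Robbins bound that omits one answer.

**Lemma 3.** Let the mixture $\nu$ give weight $\gamma>0$ to row $i$, let $y$ be an answer, and let $a,c\ge1$. For every function $\varphi$ and real $t$,
$$\sum_{z\ne y}\nu_z\varphi(z)^2\ge2t\sum_{z\ne y}(P_{iz}-\nu_z)\varphi(z)-t^2\chi,$$
where
$$\chi=(a+c-2)(1-\gamma)\Big(\frac h2+\delta\Big)+\frac{1-\gamma}{\gamma}\sum_{z\ne y}(P_{iz}-a\nu_z)_++\sum_{z\ne y}\Big(\frac{\nu_z}c-P_{iz}\Big)_+ .$$

*Proof.* Answers with $\nu_z=0$ have $P_{iz}=0$ and can be ignored. Put $D_z=P_{iz}/\nu_z\in[0,1/\gamma]$. Since $\varphi^2\ge2t(D-1)\varphi-t^2(D-1)^2$, it suffices to show that $\sum_{z\ne y}\nu_z(D_z-1)^2\le\chi$. We have
$$(D-1)^2\le(a-1)(D-1)+(1/\gamma-1)(D-a)_+\qquad\text{if }D\ge1,$$
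$$(1-D)^2\le(c-1)(1-D)+(1/c-D)_+\qquad\text{if }D\le1.$$
Summing against $\nu$ and applying Lemma 1 completes the proof. ∎

## V. Optimal Square Mechanism for Small $\epsilon$

### A. Preliminary Lemmas

In this subsection we assume that $P$ is square, that some column $y$ contains a zero, and that
$$\delta\le1/64,\qquad h\le\sqrt\delta/3.\tag{3}$$
Privacy then gives $P_{xy}\le\delta$ for all $x$.

Let $w=W_y$, so that $wP=e_y$ and $\sum_iw_i=1$. Since $1=\sum_iw_iP_{iy}\le\delta|w_+|$, the number $\omega=1/|w_+|$ is at most $\delta$. Put $s=1-\omega$. Then
$$\alpha=\omega w_+,\qquad\beta=(\omega/s)w_-$$
are probability vectors with disjoint supports. The mixtures $\mu=\alpha P$ and $\mu'=\beta P$ satisfy
$$\mu=s\mu'+\omega e_y.\tag{4}$$
In particular, $p=\mu_y$ and $p'=\mu'_y$ satisfy $p=\omega+sp'\le\delta$.

We shall use two small quantities,
$$\iota=\lambda/s-1,\qquad\eta=(h+\iota)(h/2+\delta)/\delta .$$
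By (3), $\iota\le(h+\delta)/(1-\delta)\le0.466\sqrt\delta$. Hence $h+\iota\le0.8\sqrt\delta$, while $h/2+\delta\le\frac7{24}\sqrt\delta$. Therefore
$$\iota\le0.06,\qquad\eta\le7/30,\qquad\eta+2\iota^2\le1/4.\tag{5}$$

We bound the second moments under $\mu$ for each of the two supports in turn.

**Lemma 4.** $\displaystyle\sum_{i:\,\beta_i>0}\mu(f_i^2)\ge s/\delta$.

*Proof.* Fix $i$ with $\gamma=\beta_i>0$ and put $R=\delta\mu(f_i^2)/(s\gamma)$. It suffices to show that $R\ge1$.

Let $\varphi=f_i-\gamma$. Then $\mu'(\varphi)=0$, $P_i(\varphi)=1-\gamma$ and $\varphi(y)=-\gamma/\omega$. By (4),
$$\frac{\mu(f_i^2)}s=\frac{\gamma^2(\omega+p')}{\omega^2}+\sum_{z\ne y}\mu'_z\varphi(z)^2.$$
We also have
$$\sum_{z\ne y}(P_{iz}-\mu'_z)\varphi(z)=1-\gamma+\frac{\gamma(P_{iy}-p')}\omega.$$

Apply Lemma 3 with $\nu=\mu'$, $a=\lambda$, $c=\lambda/s$ and $t=\gamma/\delta$. By (4) and Lemma 1, the last sum in $\chi$ is at most
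$$\sum_{z\ne y}(\mu_z-\lambda P_{iz})_+\le\delta-p+\lambda P_{iy}.$$
Thus
$$\frac{\gamma\chi}\delta\le\eta\gamma(1-\gamma)+(1-\gamma)^2+\gamma\,\frac{\delta-p+\lambda P_{iy}}\delta .$$
Combining these relations and substituting $p=\omega+p'-\omega p'$ gives
$$\frac{R-1}\gamma\ge\frac{(\omega+p')(\delta-\omega)^2}{\delta\omega^2}+(1-\gamma)(1-\eta)+P_{iy}\Big(\frac2\omega-\frac\lambda\delta\Big)-\frac{\omega p'}\delta .$$
Now $\omega p'/\delta\le p'\le P_{iy}+(1-\gamma)\delta$. Since $1-\eta\ge\delta$ and $2/\omega-\lambda/\delta\ge1$, the right-hand side is non-negative. ∎

On the support of $\alpha$, one coordinate may fall short of its share. We show that the others make up the difference.

**Lemma 5.** $\displaystyle\sum_{i:\,\alpha_i>0}\mu(f_i^2)\ge1/\delta$.

*Proof.* Put $r=sp'/\omega\ge0$, so that $p=(1+r)\omega$. For $\alpha_i>0$ define
$$R_i=\frac{\delta\mu(f_i^2)}{\alpha_i},\qquad\zeta_i=\frac{\delta\alpha_i}p,\qquad M_i=\frac{(P_{iy}-\lambda p')_+}\delta,\qquad\xi_i=\zeta_iM_i .$$
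We must show that $\sum_i\zeta_i(R_i-1)\ge0$. Note that $\zeta_i\ge\alpha_i$ and $0\le M_i\le1$. Also,
$$1\ge\sum_i\xi_i\ge\frac{p-\lambda p'}p\ge1-(1+\iota)r.\tag{6}$$

Fix $i$, write $\gamma=\alpha_i$, and drop the subscript from $R,\zeta,M,\xi$. As $f_i(y)=\gamma/\omega$, the answer $y$ contributes $\zeta(1+r)^2$ to $R$. Since $P_{iy}-sp'\le\delta M+\iota sp'$,
$$\sum_{z\ne y}(P_{iz}-\mu_z)f_i(z)=1-\frac\gamma\omega(P_{iy}-sp')\ge1-(1+r)\xi-\iota r\zeta .$$

Apply Lemma 3 with $\nu=\mu$, $\varphi=f_i$, $a=\lambda/s$, $c=\lambda$ and $t=\theta\gamma/\delta$, where $\theta\ge0$ will be chosen below. By (4) and Lemma 1,
$$\sum_{z\ne y}(P_{iz}-a\mu_z)_+=\sum_{z\ne y}(P_{iz}-\lambda\mu'_z)_+\le\delta(1-M).$$
Hence
$$\frac{\gamma\chi}\delta\le(1-\gamma)(1-M)+(1+\eta)\gamma(1-\gamma)\le\Delta,$$
where $\Delta=1-M+(M+\eta)\gamma(1-\gamma)$. Using $\xi\le\zeta$, we obtain
$$R\ge\zeta+2\theta(1-\xi)-\theta^2\Delta+\zeta\big[r^2+2r\big(1-\theta(1+\iota)\big)\big].\tag{7}$$

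*Case 1: $\xi\le1/2$.* Take $\theta=1$, so that the bracket in (7) is at least $-\iota^2$. Then
$$R-1-M(1-\xi)(1-2\xi)\ge\zeta\big[(1-M)^2+2M^2(1-\xi)-\iota^2\big]-(M+\eta)\gamma(1-\gamma).$$
We claim that $\gamma(1-\gamma)\le\zeta(1-\xi)$. If $\zeta\le1/2$, this follows from $\gamma,\xi\le\zeta$. Otherwise $\zeta(1-\xi)\ge1/4$, which also suffices. The right-hand side above is therefore at least
$$\zeta(1-\xi)\big[1-3M+3M^2-\eta-2\iota^2\big].$$
This is non-negative by (5), because $1-3M+3M^2\ge1/4$. Multiplying by $\zeta$,
$$\zeta(R-1)\ge\xi(1-\xi)(1-2\xi).\tag{8}$$

*Case 2: $\xi>1/2$.* Take $\theta=\frac43(1-\xi)$. Since $1+\iota\le9/8$, the bracket in (7) is at least $r(3\xi-1)$. Since $\Delta\le\frac{17}{16}-\frac34M$,
$$2\theta(1-\xi)-\theta^2\Delta\ge\big(\tfrac79+\tfrac43M\big)(1-\xi)^2\ge2M(1-\xi)^2 .$$
Moreover,
$$\zeta-1+2M(1-\xi)^2-M(1-\xi)(1-2\xi)=(1-M)(\zeta+\xi-1)\ge0.$$
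Substituting in (7) and multiplying by $\zeta\ge\xi$,
$$\zeta(R-1)\ge\xi(1-\xi)(1-2\xi)+r\xi^2(3\xi-1).\tag{9}$$

*Summation.* If every $\xi_i\le1/2$, the lemma follows from (8). Otherwise, by (6), exactly one index has a value $\xi>1/2$. Each other index has $\xi_j\le1-\xi$, and so $(1-\xi_j)(1-2\xi_j)\ge\xi(2\xi-1)$. By (8), (9) and (6),
$$\sum_i\zeta_i(R_i-1)\ge\xi(2\xi-1)\Big(\sum_i\xi_i-1\Big)+r\xi^2(3\xi-1)\ge r\xi\Big(3\xi^2-\tfrac{13}4\xi+\tfrac98\Big).$$
The last quadratic has negative discriminant, so the sum is non-negative. ∎

### B. Main Result

**Theorem 1.** Let $k\ge2$, $0<\delta\le1/100$ and $e^\epsilon-1\le\sqrt\delta/3$. Then
$$E_k(k)=\frac{2(1-\delta)}\delta,$$
and the one-sided mechanism attains this value.

*Proof.* The upper bound was given in Section II-C. For a square matrix with a zero entry, and parameters satisfying (3), Lemmas 4 and 5 give
$$\max_xV_x\ge\sum_x\alpha_xm_x-1=\sum_i\mu(f_i^2)-1\ge\frac{1+s}\delta-1\ge\frac2\delta-2.\tag{10}$$

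Now let $P$ be any private square design matrix, and suppose that $V<2/\delta-2$. We first find an answer with a large estimate. Apply (1) with $i=1$, $x=2$ and $\varphi=f_1-f_2$. As $P_2(\varphi^2)\le2m_2<4/\delta$ and $\tau\le\sqrt\delta/3$,
$$2\le\tfrac23+2\delta\max_z|\varphi(z)|.$$
Some answer $y$ therefore has $\|W_y\|\ge\sqrt2/(3\delta)$. For every $x$ it follows that
$$\|W_y-e_x\|^2\ge\frac1{5\delta^2}\ge\frac{2h}{\delta^2}+2.\tag{11}$$
Let $b=\min_xP_{xy}$. Since $b\|W_y-e_x\|^2\le V_x<2/\delta$, we have $b\le10\delta$.

We next remove this common mass. Define $P'$ by $P'_x=(P_x-be_y)/(1-b)$. It is row-stochastic and has a zero entry. It is $(\epsilon,\delta')$-differentially private with
$$\delta'=\frac{\delta+hb}{1-b}.$$
Since $h\le1/30$, we have $\delta\le\delta'\le1.5\,\delta<1/64$. Thus (3) holds with $\delta'$ in place of $\delta$.

The inverse of $P'$ has rows $W'_z=(1-b)W_z+bW_y$. In particular $W'_y=W_y$. Decomposing the variance of $W'_z$ under $P_x=(1-b)P'_x+be_y$ gives
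$$V_x=\frac{V'_x+b\|W_y-e_x\|^2}{1-b}.$$
By (10), some $x$ has $V'_x\ge2/\delta'-2$. For this $x$, (11) yields
$$V_x\ge\frac2{\delta+hb}-\frac2{1-b}+\frac b{1-b}\Big(\frac{2h}{\delta^2}+2\Big)\ge\frac2{\delta+hb}+\frac{2hb}{\delta^2}-2\ge\frac2\delta-2,$$
a contradiction. ∎

**Example 1.** Let $\delta=0.01$ and $\epsilon=0.03$. For every $k$, the best square matrix has error $198$, and the erasure mechanism has error $99$. The symmetric matrix of [5] has off-diagonal entries $(1-\delta)/(\lambda+k-1)$. Its error tends to $\delta^{-2}-1=9999$ as $k\to\infty$.

## VI. Square Mechanisms for General $\epsilon$

### A. Improving the One-Sided Mechanism

Half of the error of the one-sided mechanism falls on the default category. We reduce it by spreading the default answer over $L$ categories, which are told apart by a strictly private mechanism.

**Lemma 6.** Let $Q$ be an invertible, doubly stochastic, $(\epsilon,0)$-differentially private $L\times L$ matrix. Let $u$ be uniform on $[L]$, and put $H=\max_z\|(e_z-u)Q^{-1}\|^2$. For $k\ge L$, pad with zeros and define
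$$P_x=Q_x\quad(x\le L),\qquad P_x=\delta e_x+(1-\delta)u\quad(L<x\le k).$$
Then $P$ is an $(\epsilon,\delta)$-differentially private square design matrix, and
$$V_x\le H+\frac1L-1\quad(x\le L),\qquad V_x\le(1-\delta)\Big(\frac1\delta+\frac1{\delta L}+H\Big)\quad(x>L).$$

*Proof.* Since $u=uQ$, we have $u\le\lambda Q_j$ and $Q_j\le\lambda u$ for $j\le L$. For $j\le L<x$ and any set $S$,
$$P_x(S)\le\delta+\lambda Q_j(S),\qquad Q_j(S)\le\delta+(1-\delta)Q_j(S)\le\delta+\lambda P_x(S).$$
The remaining privacy constraints are immediate.

The inverse has rows $W_z=u+(e_z-u)Q^{-1}$ for $z\le L$, and $W_z=(e_z-(1-\delta)u)/\delta$ for $z>L$. In each case the two terms are orthogonal. The squared norms are thus at most $1/L+H$ and $(1+(1-\delta)^2/L)/\delta^2$ respectively. Averaging over $P_x$ gives the bounds. ∎

**Corollary 1.** If $\tanh(\epsilon/2)>\sqrt\delta$, then $E_k(k)<2(1-\delta)/\delta$ for every $k\ge2$.

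*Proof.* Take $L=2$ and let $Q$ be Warner's matrix with diagonal entries $\lambda/(\lambda+1)$. Then $H=\frac12\coth^2(\epsilon/2)<1/(2\delta)$, and Lemma 6 applies. ∎

**Example 2.** Let $\delta=0.01$ and $\epsilon=\ln3$. Take $L=5$, and let $Q$ have diagonal entries $3/7$ and off-diagonal entries $1/7$. Then $H=9.8$. For every $k\ge5$ the error is below $129$, compared with $198$ for the one-sided mechanism.

### B. Main Result

We now show that, for large $k$, no square matrix matches the erasure mechanism.

**Theorem 2.** Fix $\epsilon\ge0$ and $0<\delta<1$. As $k\to\infty$, both $E_{k+1}(k)$ and $\inf_\ell E_\ell(k)$ tend to $(1-\delta)/\delta$, whereas
$$\liminf_{k\to\infty}E_k(k)\ge\frac{1-\delta}\delta+\frac{1-\delta}{\delta+2\rho}.$$

*Proof.* For the lower bounds we may assume that $m_j\le2/\delta$ for all $j$, as they hold trivially otherwise. All $o(1)$ terms below depend only on $k$, $\epsilon$ and $\delta$.

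Choose $x\ne1$ with $\Gamma_{1x}\le2/(\delta(k-1))$. By (2), $\Gamma_{xx}\ge1/\delta-o(1)$. Putting $G=\sum_{i\ne x}\Gamma_{xi}$, we have
$$V\ge\frac{1-\delta}\delta+G-o(1).\tag{12}$$
This holds for any number of answers. Together with the erasure mechanism, it proves the first claim.

Suppose now that $P$ is square. Let $\nu=\min(P_x,\lambda P_1)$ entrywise, so that $|P_x-\nu|\le\delta$. Let $v=\nu W$, so that $v_i=\nu(f_i)$. For $i\ne x$ we have $v_i=-(P_x-\nu)(f_i)$. Cauchy–Schwarz then gives
$$\sum_{i\ne x}v_i^2\le\delta G,\qquad v_x^2\le\nu(f_x^2)\le\lambda\Gamma_{1x}=o(1).\tag{13}$$

Since $W=P^{-1}$, we have $vP=\nu$ and $\sum_iv_i=|\nu|\ge1-\delta$. The vector
$$\Lambda=v_+P=\nu+v_-P$$
dominates $|v_i|P_i$ for every $i$, whichever sign $v_i$ has. Writing $t=|v_-|$, we deduce that
$$\delta\sum_i|v_i|\Gamma_{ii}\le\delta\sum_i\Lambda(f_i^2)=\delta\sum_i\nu(f_i^2)+\delta\sum_j(v_-)_jm_j\le\delta G+2t+o(1).$$
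On the other hand, $|v|\ge1-\delta+2t$. By (2), Cauchy–Schwarz and (13),
$$\delta\sum_i|v_i|\Gamma_{ii}\ge\sum_{i\ne x}|v_i|\Big(1-2(\tau+\sqrt\delta)\sqrt{\Gamma_{xi}}\Big)\ge1-\delta+2t-2\rho G-o(1).$$
The terms in $t$ cancel, leaving $(\delta+2\rho)G\ge1-\delta-o(1)$. Substituting in (12) completes the proof. ∎

The mechanisms of Lemma 6 show that this gap has the right order.

**Theorem 3.** Let $\epsilon\ge0$ and $0<\delta\le e^{-\epsilon}/4$. For all sufficiently large $k$,
$$\frac1{5\rho}\le E_k(k)-\frac{1-\delta}\delta\le\frac{25}\rho .$$

*Proof.* Since $\delta\le1/4$ and $\delta\le\rho$, we have $(1-\delta)/(\delta+2\rho)\ge1/(4\rho)$. Theorem 2 therefore gives the lower bound. For the upper bound, put $N_0=2\tau/(3\lambda\sqrt\delta)$.

If $N_0<1$, then $1-1/\lambda=\tau/\sqrt\lambda<\frac32\sqrt{\lambda\delta}\le\frac34$. Hence $\lambda<4$, $\tau<6\sqrt\delta$ and $\rho<7\delta$. The error of the one-sided mechanism exceeds $(1-\delta)/\delta$ by at most $1/\delta<7/\rho$.

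If $N_0\ge1$, choose $N=2^j$ with $N_0<N\le2N_0$. We use a square version of the construction in [10]. Let $S$ be the $0/1$ matrix of inner products between the non-zero vectors of $\mathbb F_2^j$, and let $J$ denote an all-ones matrix. Then $S$ is symmetric, has row sums $N/2$, and satisfies $S^2=\frac N4(I+J)$.

Let $A$ be block diagonal with $\lfloor\lambda\rfloor$ copies of $S$. Its order is $L=\lfloor\lambda\rfloor(N-1)\ge\lambda N/4$. Put
$$Q=\frac{J+hA}{Z},\qquad Z=L+\frac{hN}2\le\frac{3\lambda N}2 .$$
This matrix is doubly stochastic and $(\epsilon,0)$-differentially private. On vectors with zero sum, its singular values are at least $h\sqrt N/(2Z)$. Thus $Q$ is invertible and $H\le9\lambda N/\tau^2$. By Lemma 6, for $k\ge L$,
$$E_k(k)-\frac{1-\delta}\delta\le\frac4{\delta\lambda N}+\frac{9\lambda N}{\tau^2}=\frac6{\tau\sqrt\delta}\Big(\frac{N_0}N+\frac N{N_0}\Big)\le\frac{15}{\tau\sqrt\delta}.$$
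Finally, $N_0\ge1$ implies $\tau\ge\frac32\sqrt\delta$. Hence $\rho\le\frac53\tau\sqrt\delta$, and the result follows. ∎

## VII. Conclusions

For $\delta\le1/100$ and $e^\epsilon-1\le\sqrt\delta/3$, no square design matrix has smaller worst-case added variance than the one-sided mechanism, whatever the number of categories. One further answer halves that variance. For fixed $\epsilon>0$, small $\delta$ and sufficiently many categories, the cost of squareness is of order $\delta^{-1/2}$, against a total error of order $\delta^{-1}$.

These results concern a single matrix used by all respondents. We have not determined the exact value of $\epsilon$ at which the one-sided mechanism ceases to be optimal for $k\ge3$, nor the sharp constants in Theorem 3.
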